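# Short Proofs of Coverage and Consistency for Design-Based Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the two main guarantees for the uncertainty intervals of Kline and Masten: uniform coverage of the average treatment effect at every population size, and consistency under randomization. Our argument (1) obtains coverage by examining a single treatment assignment, (2) shows that the breakdown point is exactly the absolute difference in means, and (3) reduces consistency to Markov's inequality. It also yields finite population error bounds and applies to matched-pair experiments.

## 1 Introduction

A randomized experiment reveals only half of the potential outcomes in a finite population. Kline and Masten (2026, henceforth KM) bound the average treatment effect (ATE) by assuming that the treatment and control groups are imbalanced by at most $K$. They then choose $K$ from the worst case probability of balance over all values of the missing outcomes. Why does this interval cover the ATE, and why does it shrink to the ATE in large populations? KM answer these questions in their theorems 3 and 4. We prove both theorems in full, using no result from their paper and no probability theory beyond elementary moment inequalities.

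Our first contribution is a direct proof of coverage. KM compare their random choice of $K$ with an infeasible oracle quantile and appeal to right continuity. We need neither step. Their proof is already short, so the gain here is modest.

Our second and larger contribution concerns consistency. KM's proof combines a finite population law of large numbers, a Hoeffding inequality for sampling without replacement, uniform convergence of the bound functions, and convergence of the breakdown point to a limiting breakdown point. We replace all four with one identity and one second moment bound. The only limit is taken in the last line.

### 1.1 Our Approach to the Proofs

Consider the four units in table 1, with outcomes in $[0,1]$. The observed difference in means is $0.5$. How much imbalance would it take to make the ATE zero?

| $i$ | $x_i$ | $Y_i(1)$ | $Y_i(0)$ |
|---|---|---|---|
| 1 | 1 | 0.9 | (0.9) |
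| 2 | 1 | 0.7 | (0.7) |
| 3 | 0 | (0.4) | 0.4 |
| 4 | 0 | (0.2) | 0.2 |

*Table 1: Observed data. Parentheses mark missing outcomes, filled in so that treatment has no effect.*

However we fill in the table, the gap between the difference in means and the ATE is a weighted average of the signed imbalances in the two outcome columns. So an imbalance of at least $0.5$ is required. The values in parentheses show that $0.5$ is also enough.

The same reasoning applies to any dataset. The identified set lies within $K$ of the difference in means, and the breakdown point is the absolute value of that difference. Consistency therefore only requires that imbalance be small with high probability, whatever the table. This holds because treatment indicators are negatively correlated.

### 1.2 Related Literature

The procedure and the two guarantees are due to KM, whose bounds build on Manski (1990, 2003). We keep two ideas from their proofs: the true table is always among those consistent with the data, and a tail bound that holds for every table also holds for the worst one. We know of no other proof of their theorem 4.

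Our tools are classical. The second moment bound is a crude version of the variance formula for sampling without replacement that underlies Neyman (1923), where the error of the difference in means is also linear in the assignment. The completion in table 1 is the sharp null of Fisher (1935). The coverage argument adapts the standard reason that exact $p$-values are valid and remain so when maximized over nuisance parameters (e.g., Berger and Boos 1994). Rigdon and Hudgens (2015), Li and Ding (2016), and Aronow, Chang, and Lopatto (2023) use such maximization over missing binary outcomes. What we add is the formula for KM's breakdown point and the resulting shorter route to their theorems.

Sandoval et al. (2026) and Freidling (2026) construct different finite population intervals from exponential inequalities, the former also by exploiting negative dependence. Exponential inequalities give better dependence on the confidence level than our bounds do, but KM's theorems do not need them.

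## 2 Finite Population Identified Sets

### 2.1 Setup

**1. The population.** A *table* $T=(\mathbf Y(1),\mathbf Y(0))$ lists two potential outcomes for each of $N$ units. Its average effect is
$$\theta(T):=\frac1N\sum_{i=1}^N\big(Y_i(1)-Y_i(0)\big).$$
The true table is $T^{\rm true}$, and $\mathrm{ATE}:=\theta(T^{\rm true})$.

**Assumption A1** (Bounded outcomes). All entries of a table lie in a known interval $[y_{\min},y_{\max}]$ of length $R\in(0,\infty)$.

**2. The design.** Fix positive integers $N_1$ and $N_0$ with sum $N$. An *assignment* is a vector $x\in\{0,1\}^N$ with $N_1$ ones.

**Assumption A2** (Random assignment). The random vector $X$ is uniform on the set of assignments.

All probabilities and expectations refer to $X$.

**3. The data.** Under assignment $x$ we observe $x$ and the true value of $Y_i(x_i)$ for each $i$. Let $\overline Y_1$ and $\overline Y_0$ be the observed treatment and control means, and let $\hat\tau_x:=\overline Y_1-\overline Y_0$. A *completion* is a table that satisfies A1 and agrees with the observed entries. Let $\mathcal T_x$ be the set of completions. Note that $T^{\rm true}\in\mathcal T_x$ for every $x$.

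**4. Imbalance.** For $a\in\mathbb R^N$ and a table $T$, define
$$
D(a,x):=\frac1{N_1}\sum_{i:x_i=1}a_i-\frac1{N_0}\sum_{i:x_i=0}a_i,
\qquad
B(T,x):=\max_{t\in\{0,1\}}|D(\mathbf Y(t),x)|.
$$

### 2.2 Identified Sets for ATE and the Breakdown Point

**Definition 1.** The *identified set* under $K$-approximate mean balance and the *breakdown point* are
$$
\Theta_x(K):=\{\theta(T):T\in\mathcal T_x,\ B(T,x)\le K\},
\qquad
K_x^{\rm bp}:=\sup\{K\ge0:0\notin\Theta_x(K)\},
$$
with $\sup\emptyset:=0$.

KM write this set as $\Theta_I(K)$ and give formulas for its endpoints. We do not need those formulas, but appendix A checks that the two descriptions agree. We use the following result instead.

**Proposition 1.** Suppose A1 holds. For every assignment $x$:

1. $|\theta(T)-\hat\tau_x|\le B(T,x)$ for all $T\in\mathcal T_x$. Hence $\Theta_x(K)\subseteq[\hat\tau_x-K,\ \hat\tau_x+K]$.
2. $K_x^{\rm bp}=|\hat\tau_x|$.

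## 3 Design-Based Sensitivity Analysis

### 3.1 Calibrating $K$

For $\alpha\in(0,1)$, KM define
$$
\underline p_x(K):=\inf_{T\in\mathcal T_x}\mathbb P\big(B(T,X)\le K\big),
\qquad
K_x(\alpha):=\inf\{K\ge0:\underline p_x(K)\ge1-\alpha\}.
$$
In these expressions $x$ is held fixed and $X$ is a fresh draw. Since $B\le R$, we have $K_x(\alpha)\le R$. The recommended interval is
$$\mathcal C_x:=\Theta_x(K_x(\alpha)).$$

Computing $\underline p_x$ is a difficult optimization problem, but bounding it is easy. Let
$$v:=2R^2\left(\frac1{N_1}+\frac1{N_0}\right).$$

**Proposition 2.** Suppose A1 and A2 hold. Then $\mathbb E[B(T,X)^2]\le v$ for every table $T$. Consequently, for every $x$ and every $K>0$,
$$\underline p_x(K)\ge1-v/K^2\qquad\text{and}\qquad K_x(\alpha)\le\sqrt{v/\alpha}.$$

### 3.2 Uniform Coverage

Our first theorem is KM's theorem 3.

**Theorem 1.** Suppose A1 and A2 hold. For every true table and every $\alpha\in(0,1)$,
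$$\mathbb P(\mathrm{ATE}\in\mathcal C_X)\ge1-\alpha.$$

The proof looks at the best balanced assignment at which the interval misses. The calibration performed at that one assignment shows that strictly better balanced assignments have probability at least $1-\alpha$.

### 3.3 The Value of Randomization in Large Populations

Our second theorem gives two bounds for fixed $N$. Its last part is KM's theorem 4.

**Theorem 2.** Suppose A1 and A2 hold, and let $\alpha\in(0,1)$.

1. If $\mathrm{ATE}\ne0$, then with $\delta:=4v/\mathrm{ATE}^2$,
$$\mathbb P\big(\underline p_X(K_X^{\rm bp})\ge1-\delta\big)\ge1-\delta.$$
2. The error of the interval satisfies
$$\mathbb E\Big[\sup_{\theta\in\mathcal C_X}|\theta-\mathrm{ATE}|\Big]\le(1+\alpha^{-1/2})\sqrt v.$$
3. Take a sequence of populations with $N\to\infty$, fixed outcome bounds, $N_1/N\to\rho\in(0,1)$, and $\frac1N\sum_iY_i(t)\to\mu(t)$ for $t\in\{0,1\}$. Then
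$$\sup_{\theta\in\mathcal C_X}|\theta-\mathrm{ATE}_N|\xrightarrow{p}0.$$
If in addition $\mu(1)\ne\mu(0)$, then $\underline p_X(K_X^{\rm bp})\xrightarrow{p}1$.

Parts 1 and 2 show that the hypotheses of part 3 can be weakened. The interval converges at rate $\min\{N_1,N_0\}^{-1/2}$ whenever both groups grow, whether or not the means converge. The second conclusion requires only $\min\{N_1,N_0\}\,\mathrm{ATE}_N^2\to\infty$, so the effect may tend to zero.

## 4 Further Extensions

### 4.1 Other Randomization Designs

KM conjecture that most of their results hold for other common designs. The proof of theorem 1 works for any distribution on assignments. The proof of theorem 2 uses A2 only to show that the weights
$$w_i:=\frac{X_i}{N_1}-\frac{1-X_i}{N_0}$$
satisfy $\mathbb E[w_iw_j]\le0$ for $i\ne j$.

Suppose treatment is assigned uniformly within strata and independently across them, with the same treated fraction $N_1/N$ in each stratum. The weights then have mean zero, so $\mathbb E[w_iw_j]=0$ for units in different strata. Within a stratum they are exchangeable and sum to zero, so $\mathbb E[w_iw_j]<0$ as in the proof of proposition 2. Both theorems therefore hold for these designs, including matched pairs, with the same constants.

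### 4.2 The Strength of Evidence and Fisher's $p$-value

KM propose $\underline p_x(K_x^{\rm bp})$ as an alternative to a $p$-value. Let $\mathbf Y^{\rm obs}$ be the vector of outcomes observed under $x$. Evaluating the infimum in $\underline p_x$ at the completion $(\mathbf Y^{\rm obs},\mathbf Y^{\rm obs})$ and using proposition 1 gives
$$1-\underline p_x(K_x^{\rm bp})\ge\mathbb P\big(|D(\mathbf Y^{\rm obs},X)|>|\hat\tau_x|\big).$$
The right side is Fisher's two-sided $p$-value for the sharp null, with ties left out.

## 5 Conclusion

We proved KM's coverage and consistency theorems from three elementary facts. The true table is always a completion, the effect of any completion differs from the difference in means by at most its imbalance, and randomization makes the mean squared imbalance of every table small. The first fact gives coverage. The other two add consistency, with explicit bounds at each population size.

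## References

Aronow, P. M., H. Chang, and P. Lopatto (2023): "Fast computation of exact confidence intervals for randomized experiments with binary outcomes," arXiv:2305.09906.

Berger, R. L. and D. D. Boos (1994): "P values maximized over a confidence set for the nuisance parameter," *Journal of the American Statistical Association*, 89, 1012–1016.

Fisher, R. A. (1935): *The Design of Experiments*, Oliver and Boyd.

Freidling, T. (2026): "Randomization inference with concentration inequalities," arXiv:2609.18586.

Kline, B. and M. A. Masten (2026): "Finite population identification and design-based sensitivity analysis," arXiv:2504.14127, version of May 8, 2026 (first version April 2025).

Li, X. and P. Ding (2016): "Exact confidence intervals for the average causal effect on a binary outcome," *Statistics in Medicine*, 35, 957–960.

Manski, C. F. (1990): "Nonparametric bounds on treatment effects," *American Economic Review P&P*, 80, 319–323.

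Manski, C. F. (2003): *Partial Identification of Probability Distributions*, Springer.

Neyman, J. (1923): "On the application of probability theory to agricultural experiments. Essay on principles. Section 9," translated in *Statistical Science* (1990), 5, 465–472.

Rigdon, J. and M. G. Hudgens (2015): "Randomization inference for treatment effects on a binary outcome," *Statistics in Medicine*, 34, 924–935.

Sandoval, R. J., S. Balakrishnan, A. Feller, M. I. Jordan, and I. Waudby-Smith (2026): "On nonasymptotic confidence intervals for treatment effects in randomized experiments," arXiv:2601.11744.

## A Proofs of Main Results

*Proof of proposition 1.* **Part 1.** Let $m_t$ be the mean of the unobserved entries in column $t$ of $T$. The mean of the whole column is
$$\overline Y_t+\frac{N_{1-t}}N\,(m_t-\overline Y_t),\tag{1}$$
and $|m_t-\overline Y_t|=|D(\mathbf Y(t),x)|\le B(T,x)$. Subtract (1) at $t=0$ from (1) at $t=1$, and use $N_0/N+N_1/N=1$.

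**Part 2.** If $K<|\hat\tau_x|$, then $0\notin\Theta_x(K)$ by part 1. If $K\ge|\hat\tau_x|$, then $0\in\Theta_x(K)$, because the completion with both columns equal to the observed outcomes has effect $0$ and imbalance $|\hat\tau_x|$. ∎

*Agreement with KM's formulas.* Over $\mathcal T_x$, the pair $(m_1,m_0)$ takes every value in $[y_{\min},y_{\max}]^2$. The restriction $B(T,x)\le K$ confines each $m_t$ separately to
$$\big[\max\{y_{\min},\overline Y_t-K\},\ \min\{y_{\max},\overline Y_t+K\}\big].$$
Substituting these endpoints in (1) gives KM's $\mathrm{LB}_K(t)$ and $\mathrm{UB}_K(t)$. So $\Theta_x(K)$ is their interval $[\mathrm{LB}_K(1)-\mathrm{UB}_K(0),\ \mathrm{UB}_K(1)-\mathrm{LB}_K(0)]$.

*Proof of proposition 2.* Write $D(a,X)=\sum_iw_ia_i$ with $w_i=X_i/N_1-(1-X_i)/N_0$. For every assignment,
$$\sum_iw_i=0\qquad\text{and}\qquad\sum_iw_i^2=\frac1{N_1}+\frac1{N_0}.$$
Squaring the first identity shows that $\sum_{i\ne j}w_iw_j<0$. By symmetry $\mathbb E[w_iw_j]$ is the same for all $i\ne j$, so it is negative.

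Let $a$ be a column of $T$. Subtracting $y_{\min}$ from each entry does not change $D$, so assume $0\le a_i\le R$. Expanding the square and dropping the nonpositive cross terms gives
$$\mathbb E[D(a,X)^2]\le\sum_i\mathbb E[w_i^2]\,a_i^2\le R^2\left(\frac1{N_1}+\frac1{N_0}\right)=\frac v2.$$
Adding the two columns gives $\mathbb E[B(T,X)^2]\le v$. By Markov's inequality, $\mathbb P(B(T,X)\le K)\ge1-v/K^2$ for every $T$, so the same bound holds for the infimum $\underline p_x(K)$. Setting $K=\sqrt{v/\alpha}$ gives the last claim. ∎

*Proof of theorem 1.* If $\mathcal C_x$ contains the ATE for all $x$, there is nothing to prove. Otherwise, among the assignments at which it misses, choose one, $x$, with the smallest imbalance $b:=B(T^{\rm true},x)$. Since $T^{\rm true}\in\mathcal T_x$, the miss forces $K_x(\alpha)<b$. So $\underline p_x(K)\ge1-\alpha$ for some $K<b$. Using $T^{\rm true}\in\mathcal T_x$ again, and then the minimality of $b$,
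$$1-\alpha\le\mathbb P\big(B(T^{\rm true},X)\le K\big)\le\mathbb P(\mathrm{ATE}\in\mathcal C_X).\qquad∎$$

*Proof of theorem 2.* Propositions 1 and 2 applied to the true table give
$$\mathbb E[(\hat\tau_X-\mathrm{ATE})^2]\le v.\tag{2}$$

**Part 1.** By (2) and Markov's inequality, $|\hat\tau_X-\mathrm{ATE}|\le|\mathrm{ATE}|/2$ with probability at least $1-\delta$. On this event $K_X^{\rm bp}=|\hat\tau_X|\ge|\mathrm{ATE}|/2$, so proposition 2 gives $\underline p_X(K_X^{\rm bp})\ge1-\delta$.

**Part 2.** Every point of $\mathcal C_X$ is within $K_X(\alpha)\le\sqrt{v/\alpha}$ of $\hat\tau_X$. By (2), $\mathbb E|\hat\tau_X-\mathrm{ATE}|\le\sqrt v$. Apply the triangle inequality.

**Part 3.** Along the sequence $v\to0$, and $\delta\to0$ if $\mu(1)\ne\mu(0)$. The two conclusions follow from part 2 with Markov's inequality and from part 1, respectively. ∎
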